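\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Asymptotics of Maximum Absolute Determinants of\\ Bohemian Matrices with $k$ Subdiagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\times n$ matrices that vanish below the $k$th subdiagonal, take a fixed real value $s$ on it, and have their other entries in a fixed compact real population with at least two elements. The case $k=1$ is that of upper Hessenberg Bohemian matrices, and the case $k=n$ is that of Hadamard's problem. As $k\to\infty$, we determine the maximum absolute determinant up to a factor $e^{o(n)}$, uniformly in $n\geq k$ and in $s$. For entries $\pm1$ it is $k^{n/2}e^{(n-k)/2+o(n)}$. For fixed $k$ we bound the growth rate from below by means of the maximal projection constant of $k$-dimensional normed spaces. For $k=2$, population $[0,t]$ and $s\to+\infty$, we prove that the growth rate is $s+\frac23t+O(1/s)$.
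\end{abstract}

\noindent\textbf{Key words.} Generalized Hessenberg Matrix, Bohemian Matrix, Maximum Absolute Determinant, Mutually Unbiased Bases, Projection Constant.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A15, 15B36, 15B34, 05B20, 46B20.

\section{Introduction}

A Bohemian family consists of matrices of a given shape whose entries belong to a fixed finite set, called the population \cite{Chan}. The largest determinant in such a family has been studied mainly for two shapes. For full matrices this is Hadamard's problem, which is surveyed in \cite{Survey}. For upper Hessenberg matrices with a constant subdiagonal, exact answers were found by Ching \cite{Ching}, by Fasi and Negri Porzio \cite{FNP}, and by Keating and Kele\c{s} \cite{KK}. The Hessenberg problem is equivalent to bounding a linear recurrence with coefficients in an interval, and optimal bounds in that language are due to Berenhaut and Lund \cite{BL} and to Berenhaut and Morton \cite{BM}. There is also work in which the number of nonzero entries is restricted, rather than their position \cite{BR}.

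These two shapes are the ends of a scale on which the number $k$ of subdiagonals varies, and they call for different methods. A Hessenberg determinant obeys a scalar recurrence, and in the extremal matrices of \cite{KK} there is no cancellation between its terms. For a full matrix one tries instead to make the rows orthogonal. Neither method gives the answer in between. For entries $\pm1$ and $n\gg k$, Hadamard's inequality gives an upper bound of order $\sqrt n$ per row. Hadamard matrices placed along the diagonal achieve about $\sqrt k$ per row, and the Kronecker product of an extremal Hessenberg matrix with a Hadamard matrix achieves about $\sqrt{2k}$.

We show that the true value is asymptotic to $\sqrt{ek}$. This is a special case of one formula, valid as $k\to\infty$, which covers every compact real population with at least two elements, every order $n\geq k$ and every real value of the last subdiagonal. We also study a fixed number of subdiagonals, the last of which is large. There the problem turns out to be connected with projection constants of normed spaces.

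\section{Results}

The following is known for one subdiagonal. Part (i) is from \cite{FNP}. Part (ii) is from \cite{KK}, and extends the cases $(s,t)=(1,1)$ and $(1,2)$ treated in \cite{Ching} and \cite{FNP}.

\begin{theorem}\label{thm:old}
Let $M_n$ be the maximum absolute determinant of an $n\times n$ upper Hessenberg matrix with subdiagonal $s$ and upper triangular entries in $[0,t]$.
\begin{itemize}
\item[(i)] If $s<0$, then $M_n=t(t-s)^{n-1}$.
\item[(ii)] If $0<s\leq t$, then $M_1=t$, $M_2=t^2$ and $M_n=tM_{n-1}+s^2M_{n-2}$ for $n\geq3$.
\end{itemize}
\end{theorem}

We pose Problem 2.4 of \cite{KK} for any number of subdiagonals. Throughout, a population is a compact set $P\subset\R$ with
\[
\min P=c-r,\qquad \max P=c+r,\qquad r>0 .
\]

\begin{problem}\label{prob}
For $n\geq k\geq1$ and $s\in\R$, let $\mathcal G^{n\times n}_{s,k}(P)$ be the set of $n\times n$ matrices with
\[
a_{ij}=0\ \text{ if } i-j>k,\qquad a_{ij}=s\ \text{ if } i-j=k,\qquad a_{ij}\in P\ \text{ if } i-j<k .
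\]
What is the maximum $M_{n,k}(s,P)$ of $|\det A|$ over this set?
\end{problem}

For $\tau>0$ let $\varphi$ be the positive root of $\varphi^2=\tau\varphi+s^2$. This is the characteristic equation of the recurrence in Theorem \ref{thm:old}(ii), with $\tau$ in place of $t$. Put
\begin{equation}\label{eq:F}
\varrho(s,\tau)=\varphi\, e^{\tau/(2\varphi)},\qquad F_{n,k}(s,\tau)=\tau^k\varrho(s,\tau)^{n-k}.
\end{equation}
Our main result solves Problem \ref{prob} asymptotically for large $k$.

\begin{theorem}\label{thm:main}
For every population $P$ and every $\epsilon\in(0,1)$ there is a $k_0$ such that
\[
F_{n,k}\big(s,(1-\epsilon)r\sqrt k\big)\ \leq\ M_{n,k}(s,P)\ \leq\ F_{n,k}\big(s,(1+\epsilon)r\sqrt k\big)
\]
for all $n\geq k\geq k_0$ and all $s\in\R$.
\end{theorem}

By \eqref{eq:rhoprops} below, the two bounds differ by a factor of at most $\big(\frac{1+\epsilon}{1-\epsilon}\big)^n$. We have $\varrho(0,\tau)=\sqrt e\,\tau$, whereas $\varrho(s,\tau)=|s|+\tau+O(\tau^2/|s|)$ for $|s|\geq\tau$. So the behaviour changes when $|s|$ is of order $r\sqrt k$. Below that scale we obtain the following.

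\begin{corollary}\label{cor}
Fix $P$. If $k\to\infty$ and $s=o(\sqrt k)$, then, uniformly in $n\geq k$,
\[
M_{n,k}(s,P)=r^nk^{n/2}e^{(n-k)/2+o(n)} .
\]
\end{corollary}

For Ching's family $P=\{0,1\}$, $s=1$, the growth rate in $n$ is the golden ratio when $k=1$. By the corollary it is $(\frac12+o(1))\sqrt{ek}$ for large $k$.

The upper bound in Theorem \ref{thm:main} comes from an inequality that holds for every $k$.

\begin{theorem}\label{thm:upper}
Let $r_*=\big(\sqrt r+k^{-1/4}\sqrt{|c|}\big)^2$. For all $n\geq k\geq1$, $s\in\R$ and $\gamma>0$,
\[
M_{n,k}(s,P)\leq\big(r_*\sqrt k\big)^k\Big[(1+\gamma)^k\Big(s^2+\frac{r_*^2}{\gamma}\Big)\Big]^{(n-k)/2}.
\]
\end{theorem}

\begin{remark}
Suppose that $c=0$. For $n=k$ this is Hadamard's bound, which is known to be sharp up to a factor $e^{o(n)}$ (see \cite{BO}). For $k=1$ the infimum over $\gamma$ is the exact value $r(r+|s|)^{n-1}$. For $s=r=1$ and $\gamma=1/k$ the growth rate is $(k+1)^{1/2}(1+1/k)^{k/2}$. The reciprocal of this number is the bound obtained from Jensen's formula in \cite{BBBP} for a product of $k$ zeros of a power series with bounded coefficients. That bound may be regarded as the Toeplitz counterpart of Theorem \ref{thm:upper}.
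\end{remark}

The main work is in the lower bound. Its key step turns a family of small matrices, whose entries are bounded only in mean square, into one large matrix with uniformly bounded entries. This step applies to other shapes too.

\begin{theorem}\label{thm:pattern}
Let $W=(w_{ij})$ be a fully indecomposable nonnegative $L\times L$ matrix. Let $M(W;m)$ be the maximum absolute determinant of a real matrix made of $L\times L$ blocks of order $m$, where the entries of block $(i,j)$ lie in $[-w_{ij},w_{ij}]$. Then
\[
\lim_{m\to\infty}\frac{M(W;m)^{2/m}}{m^L}=\inf_{x_1,\dots,x_L>0}\ \prod_{i=1}^L\frac{\sum_j w_{ij}^2x_j}{x_i}.
\]
\end{theorem}

The right-hand side is the matrix scaling quantity that also governs permanents of large block matrices \cite{BIP}.

Now let $k$ be fixed. The \emph{maximal projection constant} $\lambda(k)$ is the supremum, over all real normed spaces and their $k$-dimensional subspaces, of the least norm of a projection onto the subspace. Gr\"unbaum's conjecture $\lambda(2)=\frac43$ was proved by Chalmers and Lewicki \cite{CL}; see also \cite{Basso,DL}.

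\begin{theorem}\label{thm:proj}
For all $k\geq1$, all $s\in\R$ and every population $P$,
\[
\liminf_{n\to\infty}M_{n,k}(s,P)^{1/n}\geq|s|+\lambda(k)\,r .
\]
\end{theorem}

\begin{theorem}\label{thm:two}
Suppose that $c\geq0$. There is a constant $C>0$, depending only on $P$, such that for all $s\geq C$ and $n\geq2$,
\[
C^{-1}\Big(s+\frac43r\Big)^{n-2}\leq M_{n,2}(s,P)\leq C\Big(s+\frac43r+\frac Cs\Big)^{n-2}.
\]
In particular, for $P=[0,t]$ with $t$ fixed, the growth rate is $s+\frac23t+O(1/s)$ as $s\to+\infty$.
\end{theorem}

The proof of Theorem \ref{thm:two} does not use the value of $\lambda(2)$. Together with Theorem \ref{thm:proj}, it implies Gr\"unbaum's inequality $\lambda(2)\leq\frac43$.

We prove Theorem \ref{thm:upper} in Section \ref{sec:upper}. Case I is the lower bound of Theorem \ref{thm:main} when $|s|/(r\sqrt k)$ is large, and includes Theorem \ref{thm:proj}. Case II is the lower bound when this ratio is bounded, and includes Theorem \ref{thm:pattern}. Case III is Theorem \ref{thm:two}.

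\begin{remark}\label{rem:convex}
A determinant is an affine function of each entry, so $M_{n,k}(s,P)=M_{n,k}(s,[c-r,c+r])$. We therefore take $P$ to be an interval from now on.
\end{remark}

\begin{definition}
An orthogonal matrix of order $m$ is \emph{flat} if all its entries are $\pm m^{-1/2}$. Orthogonal matrices $U_1,\dots,U_L$ of the same order are \emph{unbiased} if $U_aU_b^T$ is flat whenever $a\neq b$. The set of orders in which $L$ unbiased matrices exist is denoted by $\mathcal U_L$. An infinite set of positive integers is \emph{dense} if the ratio of consecutive elements tends to $1$.
\end{definition}

\begin{notation}
We write $|\cdot|$ for the absolute value and for the Euclidean norm, $\otimes$ for the Kronecker product and $\E$ for expectation. We also use $\mathcal G^{n\times n}_{s,k}(\R)$, with the obvious meaning.
\end{notation}

\section{The Upper Bound}\label{sec:upper}

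We begin with two descriptions of $\varrho$, one for each half of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:rho}
$\displaystyle \varrho(s,\tau)=\min_{u>0}\,e^{u/2}\big(s^2+\tau^2/u\big)^{1/2}=\max_{0\leq d\leq1}\,(\tau+|s|d)\,e^{(1-d^2)/2}$.
\end{lemma}

\begin{proof}
We have $(\tau+|s|d)^2\leq(s^2+\tau^2/u)(u+d^2)$ and $u+d^2\leq e^{u+d^2-1}$. So every value of the last expression is at most every value of the middle one. At $u=\tau/\varphi$ and $d=|s|/\varphi$ both equal $\varrho(s,\tau)$.
\end{proof}

It follows that $\varrho$ is nondecreasing in $|s|$ and strictly increasing in $\tau$, and that
\begin{equation}\label{eq:rhoprops}
\varrho(s,\tau)\geq\tau,\qquad \varrho(s,\theta\tau)\geq\theta\varrho(s,\tau)\quad(0<\theta\leq1),\qquad \varrho(s,\tau)\leq|s|e^{\tau/|s|}\quad(s\neq0).
\end{equation}
For the last inequality take $u=\tau/|s|$.

Next we replace the scalar recurrence for Hessenberg determinants by a recurrence in $\R^k$. Let $A\in\mathcal G^{n\times n}_{s,k}(P)$ with $s\neq0$. Let $y_1,\dots,y_k$ be the standard basis of $\R^k$, and put
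\begin{equation}\label{eq:rec}
y_{j+k}=-\frac1s\sum_{i<j+k}a_{ij}y_i\quad(1\leq j\leq n-k),\qquad z_j=\sum_{i=1}^na_{i,n-k+j}\,y_i\quad(1\leq j\leq k).
\end{equation}

\begin{lemma}\label{lem:rec}
$|\det A|=|s|^{n-k}\,|\det(z_1,\dots,z_k)|$.
\end{lemma}

\begin{proof}
The $k\times n$ matrix $Y=(y_1,\dots,y_n)$ begins with $I_k$. Hence replacing the first $k$ rows of $A$ by $YA=(0,\dots,0,z_1,\dots,z_k)$ preserves the determinant. The other $n-k$ rows meet the first $n-k$ columns in a triangular matrix with diagonal $s$.
\end{proof}

To measure the size of a finite list $V$ of vectors spanning $\R^k$, we use
\[
\Psi(V)=\min_{\det g=1}\ \sum_{v\in V}|gv| .
\]
The minimum exists because the sum is a norm on $k\times k$ matrices. A minimizer puts $V$ in the position introduced by Lewis \cite{Lewis}.

\begin{lemma}\label{lem:lewis}
Let $g$ be a minimizer and let $\Psi=\Psi(V)$.
\begin{itemize}
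\item[(i)] $|gv|\leq\Psi/k$ for every $v\in V$.
\item[(ii)] $\big|\sum_vb_v\,gv\big|\leq\Psi/\sqrt k$ whenever all $|b_v|\leq1$.
\item[(iii)] If $|gy|\leq x\Psi/\sqrt k$ and $\gamma>0$, then $\Psi(V,y)^k\leq\big[(1+\gamma)^k(1+x^2/\gamma)\big]^{1/2}\Psi^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Discard any zero vectors of $V$. Differentiating along $e^{tX}g$, with $X$ symmetric and traceless, shows that $\sum_v(gv)(gv)^T/|gv|$ is a scalar matrix. Its trace is $\Psi$, so
\begin{equation}\label{eq:iso}
\sum_v\frac{\langle gv,u\rangle^2}{|gv|}=\frac\Psi k\qquad\text{for every unit vector }u .
\end{equation}
Taking $u$ parallel to $gv$ gives (i). The Cauchy--Schwarz inequality gives $\sum_v|\langle gv,u\rangle|\leq\Psi/\sqrt k$, and hence (ii).

For (iii), write $gy=|gy|u$ with $|u|=1$. Put $d=(1+x^2/\gamma)^{-1/2}$ and $h=I-(1-d)uu^T$. By \eqref{eq:iso} and two applications of the Cauchy--Schwarz inequality,
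\begin{align*}
\sum_v|hgv|+|hgy|&\leq\Psi\Big(1-\frac{1-d^2}k\Big)^{1/2}+\frac{dx\Psi}{\sqrt k}\\
&\leq\Psi\sqrt{1+\gamma}\,\Big(1-\frac{1-d^2}k+\frac{d^2x^2}{\gamma k}\Big)^{1/2}=\Psi\sqrt{1+\gamma}.
\end{align*}
The matrix $d^{-1/k}hg$ has determinant $1$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By continuity we may assume that $s\neq0$. Define $\eta\geq0$ by $|c|=r\eta^2\sqrt k$, so that $r_*=r(1+\eta)^2$. For $k\leq i\leq n$ let
\[
V_i=\big(y_1,\dots,y_i,\ \eta(y_1+\dots+y_i)\big),\qquad\Psi_i=\Psi(V_i),
\]
and let $g_i$ be a minimizer. For any $a_1,\dots,a_i\in P$, write $a_l=(a_l-c)+c$ and use parts (i) and (ii) of Lemma \ref{lem:lewis} to get
\begin{equation}\label{eq:comb}
\Big|g_i\sum_{l\leq i}a_ly_l\Big|\leq\frac{r\Psi_i}{\sqrt k}+r\eta\sqrt k\,\frac{\Psi_i}k=\frac{r(1+\eta)\Psi_i}{\sqrt k}.
\end{equation}
For $i<n$, the triangle inequality gives $\Psi_{i+1}\leq\Psi\big(V_i,(1+\eta)y_{i+1}\big)$. By \eqref{eq:rec} and \eqref{eq:comb}, part (iii) applies with $x=r_*/|s|$. Thus
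\[
|s|\,\Psi_{i+1}^k\leq\big[(1+\gamma)^k(s^2+r_*^2/\gamma)\big]^{1/2}\,\Psi_i^k .
\]
At the start, $\Psi_k\leq(1+\eta)k$. At the end, \eqref{eq:comb} and Hadamard's inequality give $|\det(z_1,\dots,z_k)|\leq\big(r(1+\eta)\Psi_n/\sqrt k\big)^k$. Lemma \ref{lem:rec} completes the proof.
\end{proof}

Take $\gamma=u/k$ and use $(1+u/k)^k\leq e^u$. Lemma \ref{lem:rho} then gives $M_{n,k}(s,P)\leq F_{n,k}(s,r_*\sqrt k)$. Since $r_*\to r$ as $k\to\infty$, this proves the upper bound in Theorem \ref{thm:main}.

\section{Case I}\label{sec:I}

Here we prove the lower bound when $|s|$ is large compared with $r\sqrt k$. We first set up some tools that are needed in Case II as well.

Consider the vertices $1,\dots,n+k$. Call the first $k$ of them \emph{sources}, the last $k$ \emph{sinks}, and the other $n-k$ \emph{inner}. An \emph{edge} is a pair $(i,j)$ with $i<j$, $i\leq n$ and $j>k$. Specifying $A\in\mathcal G^{n\times n}_{s,k}(\R)$ is the same as specifying the weights $w_{ij}=-a_{i,j-k}$ of all edges. As in Lindstr\"om's lemma \cite{Lin},
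\begin{equation}\label{eq:paths}
\det A=\pm\sum_{\mathcal P}\sgn(\mathcal P)\,s^{u(\mathcal P)}\prod_{(i,j)\in\mathcal P}w_{ij},
\end{equation}
where the sign in front depends only on $n$ and $k$. The sum is over families $\mathcal P$ of $k$ vertex-disjoint increasing paths from the sources to the sinks. The number of unused inner vertices is $u(\mathcal P)$, and $\sgn(\mathcal P)$ is the sign of the induced matching of sources to sinks.

To verify \eqref{eq:paths}, label the columns $k+1,\dots,n+k$. A term of the determinant that avoids the prescribed zeros is a bijection $\pi$ from rows to columns with $\pi(i)\geq i$. Its fixed points contribute $s$, and its other pairs $(i,\pi(i))$ form a family $\mathcal P$. Removing an inner vertex from a path changes $\pi$ by a transposition and removes one edge, which accounts for the signs.

\begin{lemma}\label{lem:centre}
$M_{n,k}(s,P)\geq M_{n,k}(s,[-r,r])$.
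\end{lemma}

\begin{proof}
Let $A\in\mathcal G^{n\times n}_{s,k}([-r,r])$ have weights $w_{ij}$. Attach independent uniform signs $\varepsilon_i$ to the vertices, and let $A'\in\mathcal G^{n\times n}_{s,k}(P)$ have weights
\[
\varepsilon_i\varepsilon_jw_{ij}-c=\varepsilon_i\varepsilon_j(w_{ij}-c\,\varepsilon_i\varepsilon_j).
\]
For every $\mathcal P$, the product of $\varepsilon_i\varepsilon_j$ over its edges equals the product $\varepsilon$ of the signs of all sources and sinks. The edges of $\mathcal P$ form a forest, so their variables $\varepsilon_i\varepsilon_j$ are independent with mean zero. By \eqref{eq:paths}, $\E[\varepsilon\det A']=\det A$.
\end{proof}

For lower bounds we may therefore take $P=[-r,r]$. Replacing $A$ by $-A$, we may also take $s\geq0$. In this section and the next we write $M_{n,k}=M_{n,k}(s,[-r,r])$. Let $\mathcal H_j$ be the maximum absolute determinant of a $j\times j$ matrix with entries in $[-r,r]$, with $\mathcal H_0=1$.

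\begin{lemma}\label{lem:pad}
For $n,n'\geq k$ and $j\geq0$,
\[
M_{n+n',k}\geq M_{n,k}M_{n',k},\qquad M_{n+j,k}\geq M_{n,k}\mathcal H_j\quad(j\leq k),\qquad M_{n+j,k+j}\geq M_{n,k}\mathcal H_j .
\]
Moreover, if $X\geq r^{-2}$, $K\geq1$ and $j\leq X/K$, then $\mathcal H_j\geq(eK)^{-X/(2K)}$.
\end{lemma}

\begin{proof}
For the first two inequalities use a block lower triangular matrix with extremal diagonal blocks. For the third use $\left[\begin{smallmatrix}0&H\\A&0\end{smallmatrix}\right]$, with $H$ of order $j$. The mean of $\det^2$ over all $j\times j$ sign matrices is $j!$, as observed by Szekeres and Tur\'an. So for $j\geq1$ we have $\mathcal H_j\geq r^j\sqrt{j!}\geq(eX/j)^{-j/2}$. The last expression decreases in $j$ on $(0,X]$.
\end{proof}

The construction in the next lemma is that of Wocjan and Beth \cite{WB}.

\begin{lemma}\label{lem:mub}
The set $\mathcal U_L$ contains $1$, is closed under multiplication, and is dense.
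\end{lemma}

\begin{proof}
The first assertion is trivial, and the second follows by taking Kronecker products. Let $h=2^a12^b$ with $a,b\geq L$. There is a Hadamard matrix of order $h$. The ring $R=\mathbb F_{2^{a+2b}}\times\mathbb F_{3^b}$ has $h$ elements, and contains $L$ elements whose pairwise differences are invertible. For each of these, partition $R^2$ into the lines of that slope, and place on each line the $h$ rows of a flat matrix of order $h$. This gives $L$ orthonormal bases of $\R^{h^2}$. Lines with different slopes meet in exactly one point, so vectors from different bases have inner product $\pm1/h$. Hence $h^2\in\mathcal U_L$. These numbers form a dense set because $\log12/\log2$ is irrational.
\end{proof}

For large $s$ we construct matrices by assigning random types to the inner vertices.

\begin{lemma}\label{lem:types}
Let $\xi_1,\xi_2,\dots$ be independent and uniform on a finite set $\Xi$. Let $S:\Xi^2\to[-1,1]$ and $f,g:\Xi\to[-1,1]^k$. Suppose that
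\[
\E\big[f(\xi_1)S(\xi_1,\xi_2)\cdots S(\xi_{j-1},\xi_j)g(\xi_j)^T\big]=\Lambda^jB\qquad\text{for all }j\geq1,
\]
where $\Lambda$ is diagonal and $B$ has entries in $[-1,1]$. Then $M_{n,k}\geq r^k|\det B|\,|s+r\tr\Lambda|^{n-k}$ for all $n\geq k$.
\end{lemma}

\begin{proof}
Give each inner vertex $i$ the type $\xi_i$. An edge $(i,j)$ between inner vertices gets weight $rS(\xi_i,\xi_j)$. The edge from source $a$ to an inner vertex $j$ gets $rf_a(\xi_j)$, and the edge from an inner vertex $i$ to the $b$th sink gets $rg_b(\xi_i)$. The edge from source $a$ to the $b$th sink gets $rB_{ab}$.

A path from source $a$ to the $b$th sink through $j\geq0$ inner vertices has expected weight $rB_{ab}(r\Lambda_{aa})^j$, and disjoint paths have independent weights. A family $\mathcal P$ is specified by a matching of sources to sinks, together with a free choice, for each inner vertex, of one of the $k$ paths or of none. So \eqref{eq:paths} gives $\E\det A=\pm r^k\det B\,(s+r\tr\Lambda)^{n-k}$.
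\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
We use the following formula of Basso \cite[proof of Theorem 1.2]{Basso}, which rests on \cite{CL}. The number $\lambda(k)$ is the supremum of the sum of the $k$ largest eigenvalues of $S/N$, over all $N\geq k$ and all symmetric $N\times N$ sign matrices $S$ with unit diagonal.

Given such an $S$, let $\Xi=\{1,\dots,N\}$ and put these $k$ eigenvalues on the diagonal of $\Lambda$. Let the coordinates of $u:\Xi\to\R^k$ be corresponding eigenvectors, chosen so that $\E[uu^T]=I$. For small $\kappa>0$, Lemma \ref{lem:types} applies with $f=\kappa u$, $g=\kappa\Lambda u$ and $B=\kappa^2I$. It gives
\begin{equation}\label{eq:projlower}
M_{n,k}\geq(\kappa^2r)^k(s+r\tr\Lambda)^{n-k},
\end{equation}
with $\kappa$ independent of $n$ and $s$. Let $n\to\infty$ and take the supremum over $S$.
\end{proof}

By homogeneity, it suffices to prove the lower bound of Theorem \ref{thm:main} when $r=k^{-1/2}$.

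\begin{proposition}\label{prop:I}
For every $\epsilon\in(0,1)$ there are $s_0$ and $k_0$ such that $M_{n,k}\geq F_{n,k}(s,1-\epsilon)$ whenever $r=k^{-1/2}$, $s\geq s_0$ and $n\geq k\geq k_0$.
\end{proposition}

\begin{proof}
Let $K\geq3$ be an integer. For $k$ large, Lemma \ref{lem:mub} provides unbiased matrices $U_1,\dots,U_{K+2}$ of some order $m$ with $(1-1/K)k\leq m\leq k$. Let $\Xi$ consist of the $Km$ rows of $U_1,\dots,U_K$, written as column vectors. Put $S(\xi,\xi')=\sqrt m\,\langle\xi,\xi'\rangle$ if $\xi$ and $\xi'$ come from different matrices, and $S(\xi,\xi')=0$ otherwise. With $\mu=(1-1/K)/\sqrt m$ we have
\[
\E_{\xi'}\big[S(\xi,\xi')\,\xi'\big]=\mu\xi,\qquad\E[\xi\xi^T]=I/m .
\]
So Lemma \ref{lem:types} applies, with $m$ in place of $k$, to
\[
f=\sqrt m\,U_{K+1}\xi,\qquad g=(1-1/K)\sqrt m\,U_{K+2}\xi,\qquad B=\sqrt m\,U_{K+1}U_{K+2}^T,\qquad\Lambda=\mu I .
\]
Since $r\sqrt m\geq1-1/K$, Lemma \ref{lem:pad} with $X=k$ now gives
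\[
M_{n,k}\geq\mathcal H_{k-m}\,M_{n-k+m,m}\geq\big[(1-1/K)(eK)^{-1/(2K)}\big]^k\,(s+1-2/K)^{n-k}.
\]
For $s\geq K$, \eqref{eq:rhoprops} gives $\varrho(s,1-\epsilon)\leq s+1-\epsilon+1/K$. Choose $K\geq3/\epsilon$ so large that the square bracket is at least $1-\epsilon$, and take $s_0=K$.
\end{proof}

\section{Case II}\label{sec:II}

We turn to the range in which $s/(r\sqrt k)$ is bounded. The first step is to reach the value \eqref{eq:F}, approximately, under a weaker constraint that bounds each entry only in mean square over a family of matrices. This is done by interleaving ordinary Hessenberg matrices at random.

\begin{lemma}\label{lem:colour}
Let $K\geq2$ and $\ell\geq0$ be integers, and let $s\geq0$ and $\tau>0$. There is a list of $K^{\ell+1}$ matrices $A(\omega)\in\mathcal G^{(K+\ell)\times(K+\ell)}_{s,K}(\R)$ such that the mean of $a_{ij}(\omega)^2$ is $\tau^2/K$ whenever $i-j<K$, and
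\[
|\det A(\omega)|\geq F_{K+\ell,K}\big(s,\tau\sqrt{1-1/K}\big)\qquad\text{for every }\omega .
\]
\end{lemma}

\begin{proof}
Let $\omega=(\omega_0,\dots,\omega_\ell)$ be uniform on $(\mathbb Z/K\mathbb Z)^{\ell+1}$. Give source $a$ the colour $a$, the $a$th sink the colour $a+\omega_0$, and the inner vertices the colours $\omega_1,\dots,\omega_\ell$. Fix $d\in[0,1]$ and put $\theta=\big(1-(1-d^2)/K\big)^{1/2}$.

An edge whose ends have different colours gets weight $0$. Any other edge gets weight $\tau d^{\,q}\theta^{-p}$, where $p$ is the number of inner vertices strictly between its ends, and $q$ is the number of these that share the colour of the ends. (Here $0^0=1$.) The ends of an edge have the same colour with probability $1/K$. Given this event, $\E\,d^{\,2q}=(1-1/K+d^2/K)^p=\theta^{2p}$. So every weight has mean square $\tau^2/K$.

Only families with one path of each colour contribute to \eqref{eq:paths}, and they all have the same sign. An inner vertex contributes a factor $\theta^{-1}$ to each of the $K-1$ paths of the other colours. The path of its own colour either visits it, which adds an edge and so a factor $\tau$, or leaves it unused, which gives a factor $sd/\theta$. These choices can be made independently at each inner vertex, so
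\[
|\det A(\omega)|=\tau^K\big[\theta^{-K}(\tau\theta+sd)\big]^\ell .
\]
Now $\theta^{-K}\geq e^{(1-d^2)/2}$ and $\theta\geq\sqrt{1-1/K}$. Choosing $d$ by Lemma \ref{lem:rho} finishes the proof.
\end{proof}

The second step converts a bound in mean square into a bound on every entry. One change of basis is allowed at each vertex, and it has to serve all the edges at that vertex.

\begin{lemma}\label{lem:flat}
Let $L\geq2$, let $N$ be a power of $2$, and let $\delta>0$. There is a dense set $\mathcal S$ of multiples of $N$ with the following property. For any $m\in\mathcal S$ and any real diagonal $N\times N$ matrices $D_{ij}$ $(1\leq i<j\leq L)$, there are orthogonal $m\times m$ matrices $Q_1,\dots,Q_L$ such that, for all $i<j$, every entry of $Q_i(D_{ij}\otimes I_{m/N})Q_j^T$ has absolute value at most
\[
(1+\delta)\Big(\frac{\tr D_{ij}^2}{Nm}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The idea is to spread the diagonal entries of $D_{ij}$ over disjoint regions, with areas roughly proportional to their squares. Since $\mathcal U_L$ is dense, we can fix a power of two $T$ such that $\mathcal U_L$ meets $[(T+2)x,(1+\delta)Tx]$ for every $x\geq1$. Let $b$ be the product of all the elements of $\mathcal U_L$ that do not exceed $(1+\delta)^2TN/\delta$. The index $\nu=(\omega,l)$ runs over $\{1,\dots,N\}\times\{1,\dots,T\}$ in lexicographic order.

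\smallskip
\noindent\emph{Step 1: disjoint supports for one pair.} Fix $i<j$, and write $D_{ij}=\diag(d_\omega)$. Define a probability vector by
\[
\pi_\omega=\frac1{1+\delta}\Big(\frac{d_\omega^2}{\tr D_{ij}^2}+\frac\delta N\Big),
\]
or by $\pi_\omega=1/N$ if $D_{ij}=0$. Choose $p_\omega\in\mathcal U_L$ with $(T+2)/\pi_\omega\leq p_\omega\leq(1+\delta)T/\pi_\omega$. Then $p_\omega$ is one of the factors in the definition of $b$, so $b/p_\omega\in\mathcal U_L$. Also
\begin{equation}\label{eq:dp}
d_\omega^2\,p_\omega\leq(1+\delta)^2\,T\tr D_{ij}^2 .
\end{equation}

Divide $\R/\mathbb Z$ into arcs $J_\omega$ of lengths $\pi_\omega$. As $\pi_\omega\geq(T+2)/p_\omega$, there are $T$ consecutive integers $q$ for which the open arc from $(q-1)/p_\omega$ to $(q+1)/p_\omega$ lies in $J_\omega$. For the $l$th of them, let $\Pi_{(\omega,l)}$ be the permutation matrix of order $p_\omega$ with ones at the positions $(u,v)$ such that $v-u\equiv q\pmod{p_\omega}$. View a square matrix of any order as a step function on $[0,1)^2$. The support of $\Pi_{(\omega,l)}$ then lies in $\{(x,y):y-x\in J_\omega\}$. For a fixed $\omega$ the $T$ shifts are distinct modulo $p_\omega$. Hence the $NT$ matrices $\Pi_\nu$ have pairwise disjoint supports.

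For $\nu=(\omega,l)$ take unbiased $U_1,\dots,U_L$ of order $p_\omega$ and unbiased $V_1,\dots,V_L$ of order $b/p_\omega$. Define orthogonal matrices of order $b$ by
\[
E^{ij}_i(\nu)=(\Pi_\nu U_j)\otimes V_i,\qquad E^{ij}_a(\nu)=U_a\otimes V_a\quad(a\neq i).
\]
The product $E^{ij}_i(\nu)E^{ij}_j(\nu)^T=\Pi_\nu\otimes V_iV_j^T$ has the same support in $[0,1)^2$ as $\Pi_\nu$, and its nonzero entries have square $p_\omega/b$. For every other pair $a<a'$, the product $E^{ij}_a(\nu)E^{ij}_{a'}(\nu)^T$ is flat.

\smallskip
\noindent\emph{Step 2: all pairs at once.} Let $h\in\mathcal U_L$, and take unbiased $W_1,\dots,W_L$ of order $h$. Fix an ordering of the pairs and put
\[
G_a(\nu)=W_a\otimes\bigotimes_{i<j}E^{ij}_a(\nu).
\]
These are orthogonal matrices of order $m_0=hb^{L(L-1)/2}$. For a given pair $i<j$, every Kronecker factor of $G_i(\nu)G_j(\nu)^T$ is flat except the one that belongs to this pair. So these products have pairwise disjoint supports as $\nu$ varies. Their nonzero entries have square $p_\omega/m_0$, where $p_\omega$ is the number chosen for this pair.

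\smallskip
\noindent\emph{Step 3: superposition.} Put $m=NTm_0$. As $h$ runs over $\mathcal U_L$, these numbers form a dense set $\mathcal S$ that depends only on $L$, $N$ and $\delta$. Since $NT$ is a power of $2$, there is a flat matrix $H$ of that order. Let
\[
Q_a=(H\otimes I_{m_0})\bigoplus_\nu G_a(\nu).
\]
Block $(\alpha,\beta)$ of $Q_i(D_{ij}\otimes I_{m/N})Q_j^T$ equals
\[
\sum_{\nu=(\omega,l)}H_{\alpha\nu}H_{\beta\nu}\,d_\omega\,G_i(\nu)G_j(\nu)^T .
\]
At each position at most one term is nonzero. Its square is $d_\omega^2p_\omega/(NTm)$, and \eqref{eq:dp} gives the stated bound.
\end{proof}

\begin{proposition}\label{prop:II}
For every $\epsilon\in(0,1)$ and $s_0>0$ there is a $k_0$ such that $M_{n,k}\geq F_{n,k}(s,1-\epsilon)$ whenever $r=k^{-1/2}$, $0\leq s\leq s_0$ and $n\geq k\geq k_0$.
\end{proposition}

\begin{proof}
Let $K$ be a large power of $2$. Take the set $\mathcal S$ of Lemma \ref{lem:flat} for $L=2K+K^2$, $N=K^{K^2+1}$ and $\delta=1/K$. For $k$ large there is an $m\in\mathcal S$ such that $k'=Km$ satisfies $(1-1/K)k\leq k'\leq k$. Put
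\[
\tau=\frac{r\sqrt{k'}}{1+\delta},\qquad\tau'=\tau\sqrt{1-1/K},
\]
so that $\tau'\leq1$ and $\tau'=1-O(1/K)$.

For $0\leq\ell\leq K^2$, take the matrices $A(\omega)$ of Lemma \ref{lem:colour}, and repeat them equally often to make a list of length $N$. Apply Lemma \ref{lem:flat} with $D_{ij}=\diag_\omega\big(a_{i,j-K}(\omega)\big)$ for each edge $(i,j)$, and $D_{ij}=0$ for the other pairs. Let $A$ be the block matrix whose block $(i,j)$, for $1\leq i,j\leq K+\ell$, is
\[
Q_i\,\big(\diag_\omega(a_{ij}(\omega))\otimes I_{m/N}\big)\,Q_{j+K}^T .
\]
This block is $0$ if $i-j>K$, and is $sQ_iQ_i^T=sI_m$ if $i-j=K$. If $i-j<K$, its entries have absolute value at most $(1+\delta)\tau/\sqrt{Km}=r$. So $A$ is admissible for $k'$ subdiagonals. Since $|\det A|=\prod_\omega|\det A(\omega)|^{m/N}$, we obtain
\begin{equation}\label{eq:piece}
M_{k'+\ell m,\,k'}\geq F_{k'+\ell m,\,k'}(s,\tau')\qquad(0\leq\ell\leq K^2).
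\end{equation}

It remains to pass to arbitrary $n$ and $k$. From $n-k+k'$, repeatedly subtract the largest available number of the form $k'+\ell m$ with $0\leq\ell\leq K^2$. This gives
\[
n-k+k'=n_1+\dots+n_q+j,\qquad q\geq1,\qquad 0\leq j<k' .
\]
All the $n_i$, except possibly the last, equal $(K+1)k'$. Hence $(q-1)k'\leq n/K$. Also $j\leq n/K$, because either $j<m$ or $n_q=(K+1)k'$. Therefore $\sum_i(n_i-k')\geq n-k-2n/K$. Lemma \ref{lem:pad} with $X=n$, together with \eqref{eq:piece} and \eqref{eq:rhoprops}, gives
\[
M_{n,k}\geq\mathcal H_{k-k'}\mathcal H_j\prod_{i=1}^qM_{n_i,k'}\geq(eK)^{-n/K}\,(\tau')^n\,\varrho(s_0,1)^{-2n/K}\,F_{n,k}(s,1).
\]
The factor in front of $F_{n,k}(s,1)$ is $\exp\big(-O(n\log K/K)\big)$, with a constant depending only on $s_0$.

On the other hand, $\varrho$ is continuous and strictly increasing in $\tau$. So there is a $\kappa>0$, depending only on $\epsilon$ and $s_0$, with $F_{n,k}(s,1)\geq e^{\kappa n}F_{n,k}(s,1-\epsilon)$ for $0\leq s\leq s_0$. Choosing $K$ large enough finishes the proof.
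\end{proof}

Lemma \ref{lem:centre} and Propositions \ref{prop:I} and \ref{prop:II} complete the proof of Theorem \ref{thm:main}. Corollary \ref{cor} follows, since $\varrho(s,\tau)/\tau\to\sqrt e$ as $s/\tau\to0$.

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
Call the infimum $\beta$. Multiplying block column $j$ by $\sqrt{x_j}$ and applying Hadamard's inequality shows that $M(W;m)^2\leq(m^L\beta)^m$.

A fully indecomposable nonnegative matrix can be made doubly stochastic by positive row and column scalings \cite{SK}. So there are $u_i,x_j>0$ for which $B=(u_iw_{ij}^2x_j)$ is doubly stochastic, and then $\beta\leq\prod_i(u_ix_i)^{-1}$. Let $\delta>0$. By Birkhoff's theorem, if $N$ is a large power of $2$, there are $N$ permutation matrices $\Pi(\omega)$ whose mean is entrywise at most $(1+\delta)B$. Put
\[
A(\omega)=\diag(u_i^{-1/2})\,\Pi(\omega)\,\diag(x_j^{-1/2}).
\]
Then $(\det A(\omega))^2\geq\beta$, and the mean of $a_{ij}(\omega)^2$ is at most $(1+\delta)w_{ij}^2$.

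Apply Lemma \ref{lem:flat} with $2L$ indices, taking $D_{i,L+j}=\diag_\omega(a_{ij}(\omega))$ and all other $D$'s zero. The blocks $Q_i(D_{i,L+j}\otimes I)Q_{L+j}^T$ have entries of absolute value at most $(1+\delta)^{3/2}w_{ij}/\sqrt m$. After rescaling we get
\[
M(W;m)^2\geq\big((1+\delta)^{-3L}m^L\beta\big)^m\qquad(m\in\mathcal S).
\]
Write a general $m$ as $m'+j$ with $m'\in\mathcal S$ and $0\leq j=o(m)$. Taking direct sums inside each block gives $M(W;m)\geq M(W;m')M(W;j)$, where $M(W;0)=1$. Using only the blocks along one positive diagonal of $W$, we find a constant $\kappa>0$ with $M(W;j)^2\geq\kappa^j(j!)^L=m^{Lj}e^{o(m)}$. Now let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Case III}\label{sec:III}

Finally let $k=2$, $c\geq0$ and $s\gg r$. The $3\times3$ matrix with $1$ on the diagonal and $-1$ elsewhere has eigenvalues $2,2,-1$. So \eqref{eq:projlower} and Lemma \ref{lem:centre} give the lower bound in Theorem \ref{thm:two}.

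Theorem \ref{thm:upper} gives only $\sqrt2$ in place of $\frac43$, even when $c=0$. We improve it by adding bounded correction terms to $2\log\Psi$. Identify $\R^2$ with $\mathbb C$. For a list of complex numbers $v_l=|v_l|e^{\mathrm i\theta_l}$ put
\[
m_j=\sum_l|v_l|e^{2\mathrm ij\theta_l},\qquad\sigma=\sum_lv_l,\qquad h=\sum_l|\re v_l| .
\]
Call the list \emph{normalized} if $m_0=1$ and $m_1=0$. This is condition \eqref{eq:iso} with $\Psi=1$. We abbreviate
\[
x=\re m_2,\qquad\mu=|m_2|^2,\qquad w=3m_2+m_2^2,\qquad\Delta=9-8\mu+3\mu^2 .
\]
For a normalized list we have $0\leq\mu\leq1$ and $\Delta>0$. The next proof starts from a polynomial majorant of the absolute value, an idea used for projection constants by K\"onig and Tomczak-Jaegermann \cite{KT}.

\begin{lemma}\label{lem:static}
Every normalized list satisfies
\[
\Gamma:=\frac{(9-\mu)(x-\mu)+3\re(\bar wm_3)}{12\Delta}\leq2-3h .
\]
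\end{lemma}

\begin{proof}
With $u=|\cos\theta|$ we have
\[
71+42\cos2\theta-6\cos4\theta+\cos6\theta-108u=2(2u-1)^2(u-1)^2(4u^2+12u+11)\geq0 .
\]
Summing with the weights $|v_l|$ gives $36(2-3h)\geq1+6x-\re m_3$. So it suffices to prove that
\begin{equation}\label{eq:goal}
\re\big((\Delta+9\bar w)m_3\big)\leq\Delta(1+6x)+3(9-\mu)(\mu-x).
\end{equation}
Put $\zeta_l=e^{2\mathrm i\theta_l}$. Since $m_1=0$, we have $m_3=\sum_l|v_l|\,\bar\zeta_l(\zeta_l^2-m_2)^2$. Hence
\begin{equation}\label{eq:m3}
|m_3|\leq\sum_l|v_l|\,|\zeta_l^2-m_2|^2=1-\mu .
\end{equation}
Next we claim that
\begin{equation}\label{eq:claim}
|1-\mu+w|\leq1+6x+(3+2\mu)(\mu-x).
\end{equation}
The right side equals $1+3\mu+2\mu^2+(3-2\mu)x$, which is at least $1-3\sqrt\mu+3\mu>0$. The square of the left side is $4(1-\mu)x^2+6x+1+5\mu+4\mu^2$. Subtracting it from the square of the right side leaves
\[
(5-8\mu+4\mu^2)\,x^2+2(7\mu-4\mu^3)\,x+(\mu+9\mu^2+12\mu^3+4\mu^4).
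\]
This quadratic in $x$ has a positive leading coefficient, and its discriminant is
\[
-4\mu(1-2\mu)^2(5+8\mu+4\mu^2)\leq0 .
\]
This proves \eqref{eq:claim}.

Now $\Delta=9(1-\mu)+(\mu+3\mu^2)$. By \eqref{eq:m3}, the left side of \eqref{eq:goal} is at most
\[
9(1-\mu)\,|1-\mu+w|+(\mu+3\mu^2)(1-\mu).
\]
Use \eqref{eq:claim} in the first term, and the trivial bound $1-\mu\leq1+6x+6(\mu-x)$ in the second. The result is the right side of \eqref{eq:goal}, because $9(1-\mu)(3+2\mu)+6(\mu+3\mu^2)=3(9-\mu)$.
\end{proof}

The following lemma describes what happens when a short vector is added and the list is normalized again.

\begin{lemma}\label{lem:step}
There is an absolute constant $\eta_0>0$ with the following property. If $v_1,\dots,v_i$ is normalized and $0\leq\eta\leq\eta_0$, there is a real-linear map $T$ of $\mathbb C$ with $\det T>0$ such that $Tv_1,\dots,Tv_i,T\eta$ is normalized and
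\begin{align*}
-\log\det T&=2\eta+O(\eta^2),\\
\mu'-\mu&=2\eta\Big(x-\mu+\frac{3\re(\bar wm_3)}{9-\mu}\Big)+O(\eta^2),\\
|\sigma'|^2-|\sigma|^2&\leq2\eta\re\sigma+O(\eta^2).
\end{align*}
Here primes refer to the new list, and the implied constants are absolute.
\end{lemma}

\begin{proof}
Take $Tv=(1+\alpha)v+\beta\bar v$ with $\alpha\in\R$ and $\beta\in\mathbb C$. With $\chi_j(v)=v^{2j}|v|^{1-2j}$ we have
\[
m_j'=\sum_l|v_l|\,\chi_j(Te^{\mathrm i\theta_l})+\eta\,\chi_j(T1).
\]
For $j=0,1,2$ these expressions are smooth in $(\eta,\alpha,\beta)$ on a fixed neighbourhood of the origin. Their derivatives are bounded independently of the list, because $\sum_l|v_l|=1$. To first order,
\[
m_j'=m_j+\eta+\alpha m_j+(j+\tfrac12)\beta m_{j-1}-(j-\tfrac12)\bar\beta m_{j+1}.
\]
In particular, to first order, $m_0'=1+\eta+\alpha$ and $m_1'=\eta+\frac32\beta-\frac12m_2\bar\beta$. Since $|m_2|\leq1$, the map $(\alpha,\beta)\mapsto(\alpha,\frac32\beta-\frac12m_2\bar\beta)$ has an inverse of norm at most $1$. By the implicit function theorem, the equations $m_0'=1$, $m_1'=0$ can be solved for all $\eta$ up to an absolute constant, with
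\[
\alpha=-\eta+O(\eta^2),\qquad\beta=-b\eta+O(\eta^2),\qquad b=\frac{2(3+m_2)}{9-\mu}.
\]
Then $\det T=(1+\alpha)^2-|\beta|^2=1-2\eta+O(\eta^2)$, and
\[
m_2'=m_2+\eta\big(1-m_2+\tfrac32\bar bm_3\big)+O(\eta^2),\qquad\sigma'=\sigma+\eta(1-\sigma-b\bar\sigma)+O(\eta^2).
\]
The first two estimates follow. For the third, note that $|b|\leq2/(3-|m_2|)\leq1$, so that $|\sigma|^2+\re(b\bar\sigma^2)\geq0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:two}]
By homogeneity take $r=1$. Let $s\geq(1+c)/\eta_0$ and $A\in\mathcal G^{n\times n}_{s,2}(P)$, and define $y_i$ and $z_j$ by \eqref{eq:rec}. Implied constants may now depend on $c$.

For $2\leq i\leq n$ we construct real-linear maps $g_i$ with $\det g_i>0$ such that the list $v_l=g_iy_l$ $(l\leq i)$ is normalized. We start with $g_2=I/2$, and keep track of
\[
\mathcal E_i=-\log\det g_i+G(\mu)+\frac{3c}2|\sigma|^2,\qquad\text{where}\quad G(\mu)=\int_0^\mu\frac{(9-u)\,du}{24(9-8u+3u^2)} .
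\]
Composing $g_i$ with a rotation preserves both the normalization and $\mathcal E_i$. So we may assume that $\eta=g_iy_{i+1}$ is real and nonnegative. By \eqref{eq:rec}, the number $R=s\eta$ has the form $-\sum_la_lv_l$ with $|a_l-c|\leq1$. Hence
\[
R\leq1+c\qquad\text{and}\qquad R\leq h-c\re\sigma .
\]
In particular $\eta\leq\eta_0$. Let $g_{i+1}=Tg_i$, with $T$ from Lemma \ref{lem:step}. Using $c\geq0$ and then Lemma \ref{lem:static}, we get
\begin{align*}
\mathcal E_{i+1}-\mathcal E_i&\leq\eta\,(2+\Gamma+3c\re\sigma)+O(s^{-2})\leq\eta\,\big(4-3(h-c\re\sigma)\big)+O(s^{-2})\\
&\leq\frac{R(4-3R)}s+O(s^{-2})\leq\frac4{3s}+O(s^{-2}).
\end{align*}
Finally, $|g_nz_j|\leq1+c$, the last two terms of $\mathcal E_n$ are nonnegative, and $\mathcal E_2=O(1)$. By Lemma \ref{lem:rec},
\[
|\det A|\leq s^{n-2}(1+c)^2e^{\mathcal E_n}\leq O(1)\Big(s+\frac43+O(1/s)\Big)^{n-2}.\qedhere
\]
\end{proof}

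\section{Concluding Remarks}

Theorem \ref{thm:main} determines the maximum in Problem \ref{prob} up to a factor $e^{o(n)}$ as $k\to\infty$, uniformly in $n$ and $s$. For fixed $k$, Theorems \ref{thm:upper} and \ref{thm:proj} bound the growth rate on both sides. Theorem \ref{thm:two} determines it up to $O(1/s)$ when $k=2$, $c\geq0$ and $s\to+\infty$. We have not obtained exact formulas like those of Theorem \ref{thm:old} for $k\geq2$. Several questions remain.

\begin{itemize}
\item[1.] How fast can $\epsilon$ tend to $0$ with $k$ in Theorem \ref{thm:main}? Our proof of Lemma \ref{lem:flat} requires very large blocks.
\item[2.] For $k=2$, $s=1$ and $P=\{-1,1\}$, our bounds place the growth rate between $\frac73$ and $\frac32\sqrt3$. What is its value, and is it algebraic?
\item[3.] It is known that $\lambda(3)=\frac{1+\sqrt5}2$, $\lambda(7)=\frac52$ and $\lambda(23)=\frac{14}3$ \cite{DL}. For these $k$ and $c=0$, is the growth rate $s+\lambda(k)r+o(1)$ as $s\to+\infty$?
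\item[4.] What replaces $\frac43r$ in Theorem \ref{thm:two} when $c$ and $s$ have opposite signs?
\item[5.] The maxima in Theorem \ref{thm:old} are attained by Toeplitz matrices. Can Toeplitz matrices with $s=1$ and $P=\{-1,1\}$ reach the growth rate $(1+o(1))\sqrt{ek}$?
\end{itemize}

\end{document}
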